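# Best possible rates over all scale functionals in nonparametric heteroscedastic regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression on a Hölder ball of order $\beta\in(1,2]$ when the noise level is a known functional of the regression function, bounded above and below and $\kappa$-Hölder for the uniform norm. Over all such functionals, the best rate attainable at all points is $n^{-\beta/(2\kappa\beta+1)}$, and the sets on which a larger exponent is attainable are characterized by their packing dimension. For the uniform loss, the same rate with $n/\log n$ in place of $n$ is a lower bound for every such functional if and only if $\kappa>1/2$.

## 1. Introduction

Let a function $S$ on $[0,1]$ be observed through
$$y_k=S(x_k)+g(x_k,S)\xi_k,\qquad x_k=k/n,\quad k=1,\dots,n, \tag{1}$$
where the $\xi_k$ are independent standard Gaussian variables. The scale functional $g$ may depend on the whole function $S$. An observation made far from a point $z$ can therefore carry information about $S(z)$ through its variance. We ask how much this can help.

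Noise levels that depend on the regression function come from econometrics (Goldfeld and Quandt, 1972). For constant $g$ and Hölder smoothness $\beta$, the minimax rate is $n^{-\beta/(2\beta+1)}$ at a point and $(\log n/n)^{\beta/(2\beta+1)}$ in uniform loss (Stone, 1982; Tsybakov, 2009). Korostelev (1993) and Donoho (1994) found the exact constant for the latter. Zhao and Yang (2023) study rates when the scale is a separate function.

Brua (2007) considered (1) with a general bounded, Fréchet differentiable $g$, and stated that a kernel estimator is efficient at each point. Galtchouk and Pergamenshchikov (2010) obtained the Pinsker constant for the quadratic risk. Their van Trees inequality contains a term for the information in the variance, which a growth condition on the derivative of $g$ makes negligible. Without some such restriction, Brua's lower bound fails, even in rate (Remark 2.2). We know of no earlier lower bound that is valid for general functionals.

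We give such bounds for all $g$ that are $\kappa$-Hölder in $S$, $0<\kappa\le1$. Brua's hypotheses fall under $\kappa=1$. We also construct functionals that test the sharpness of the bounds, and in these constructions the estimator knows $g$. The results are as follows.

* No functional beats the rate $n^{-\beta/(2\kappa\beta+1)}$ on a set of positive measure, and some functional attains it everywhere. A rate exponent $s\le 1/(2\kappa)$ can be attained on a set exactly when its packing dimension is at most $\beta(1/s-2\kappa)$.
* For $\kappa>1/2$, every functional pays the usual logarithmic factor in uniform loss. For $\kappa<1/2$ the power of the logarithm can be lowered, and for $\kappa=1/2$ the bound can be beaten along a subsequence.

The threshold comes from a dimension-free bound on the total influence of a Hölder function on the cube. Its starting point, the $\ell_1$ bound on the gradient of a function that is Lipschitz for the sup-norm, is used by Austin (2016), who also approximates continuous functions by Lipschitz ones. Our constructions are a form of nonlinear modulation (Shannon, 1949; Chen and Wornell, 1998). They superpose scales as in Assouad's (1983) embedding and read phases at doubling frequencies as in Kitaev (1995).

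Section 2 gives the definitions. Section 3 treats the pointwise loss and Section 4 the uniform loss. The theorems are proved in Section 5, using lemmas established in Appendix A.

## 2. Statement of the problem

Write $\|\cdot\|$ for the uniform norm. Fix $\beta=1+\alpha$ with $\alpha\in(0,1]$, fix $M,K>0$, and put
$$\Sigma=\{S\in C^1[0,1]:\ \|S\|\le M,\ \|S'\|\le M,\ |S'(x)-S'(y)|\le K|x-y|^\alpha\ \text{for all }x,y\}.$$

For $0<\kappa\le1$, let $\mathcal G_\kappa$ be the class of maps $g:[0,1]\times C^1[0,1]\to\mathbb R$ that are bounded above and below by positive constants and have the following property. For each $S_0$ there is a constant $C_{S_0}$ such that
$$\sup_x|g(x,S)-g(x,S_0)|\le C_{S_0}\|S-S_0\|^\kappa\quad\text{for all }S. \tag{2}$$

Our lower bounds hold on all of $\mathcal G_\kappa$. Our examples satisfy more. Call $g\in\mathcal G_\kappa$ *regular* if:

* $1\le g^2\le3$, and $g$ is uniformly continuous in $(x,S)$;
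* the constant in (2) does not depend on $S_0$;
* when $\kappa=1$, $g$ is Fréchet differentiable in $S$ for $\|\cdot\|$, uniformly in $x$.

The minimax risks are
$$\mathcal R_n(g,z)=\inf_{\tilde S}\sup_{S\in\Sigma}\mathbb E_S|\tilde S(z)-S(z)|,\qquad \mathcal R_n^\infty(g)=\inf_{\tilde S}\sup_{S\in\Sigma}\mathbb E_S\|\tilde S-S\|.$$
Throughout the paper,
$$\gamma=2\kappa+1/\beta,\qquad\text{so that}\qquad 1/\gamma=\beta/(2\kappa\beta+1).$$

**Remark 2.1.** Hypotheses (4)–(8) of Brua (2007), with the remainder in (8) taken in absolute value, imply $g\in\mathcal G_1$. Indeed, differentiability gives (2) near $S_0$ and boundedness gives it elsewhere. Conversely, a regular $g\in\mathcal G_1$ satisfies these hypotheses at every point $z_0$.

For $M=1/\delta$ and $K=\delta$, the ball $\Sigma$ lies in the weak Hölder class $\mathcal U_{z_0,\delta}$ of that paper. Our lower bounds therefore apply to that class. They also apply to any family of noise laws containing the Gaussian law.

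**Remark 2.2.** The functional $g^2(x,S)=2+\sin(2\pi x+S(z_0))$ satisfies Brua's hypotheses. Suppose $\|S'\|\le1/\delta$, as holds on $\mathcal U_{z_0,\delta}$. The variables $(y_{2k}-y_{2k-1})^2/2$ are independent, have bounded variances, and have means $2+\sin(2\pi x_{2k}+S(z_0))+O(1/n)$. Their first Fourier coefficient thus estimates $S(z_0)$ modulo $2\pi$ with mean square error $O(1/n)$.

Choose the representative nearest to the average $\bar S$ of the $y_k$ with $|x_k-z_0|\le\delta/2$. This average has bias at most $1/2$ and variance $O(1/n)$. By Chebyshev's inequality, the chosen representative is the one nearest to $S(z_0)$ outside an event of probability $O(1/n)$. It is always within $\pi$ of $\bar S$. Its absolute risk is therefore $O(n^{-1/2})$, uniformly on $\mathcal U_{z_0,\delta}$.

So the left side of Brua's Theorem 3.1 is zero for this $g$. That paper calls $g$ unknown, but its risk is computed for a fixed $g$ and its infimum is over all estimators. Its proof treats as fixed a reference measure whose variances depend on the parameter. Its upper bounds are not affected by this example.

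## 3. Lower and upper bounds

The first theorem limits the number of places where a functional can help.

**Theorem 3.1.** *Let $g\in\mathcal G_\kappa$. There are $C,\varepsilon_0>0$ such that, for all $n$ and $0<\varepsilon\le\varepsilon_0$, the set $\{z:\mathcal R_n(g,z)<\varepsilon\}$ can be covered by at most $Cn\varepsilon^{2\kappa}$ intervals of length $C\varepsilon^{1/\beta}$. Consequently,*
$$\liminf_{n\to\infty}\,n^{1/\gamma}\sup_z\mathcal R_n(g,z)>0,\qquad \limsup_{n\to\infty}\,n^{1/\gamma}\mathcal R_n(g,z)>0\ \text{ for almost every }z.$$

**Theorem 3.2.** *For every $\kappa\in(0,1]$ there is a regular $g\in\mathcal G_\kappa$ with $\sup_z\mathcal R_n(g,z)=O(n^{-1/\gamma})$.*

To describe the exceptional points, define the rate exponent
$$\rho_g(z)=\liminf_{n\to\infty}\frac{-\log\mathcal R_n(g,z)}{\log n}.$$
The packing dimension $\dim_P E$ is the infimum of the numbers $d$ such that $E$ is a countable union of sets of upper box dimension at most $d$.

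**Theorem 3.3.** *Let $\kappa\in(0,1]$ and $\rho:[0,1]\to[0,\infty)$. The following are equivalent.*

1. *Some $g\in\mathcal G_\kappa$ satisfies $\rho_g\ge\rho$ everywhere.*
2. *Some regular $g\in\mathcal G_\kappa$ satisfies $\rho_g\ge\rho$ everywhere.*
3. *$\rho\le1/(2\kappa)$, and $\dim_P\{\rho\ge s\}\le\beta(1/s-2\kappa)$ for every $0<s\le1/(2\kappa)$.*

Under Brua's hypotheses, then, the rate $n^{-\beta/(2\beta+1)}$ cannot be improved at almost any point. Its exponent can be raised to $s\le1/2$ on a prescribed set exactly when that set has packing dimension at most $\beta(1/s-2)$.

## 4. Case of the uniform loss

Put $\psi_n=(\log n/n)^{1/\gamma}$.

**Theorem 4.1.** *If $\kappa>1/2$, then every $g\in\mathcal G_\kappa$ satisfies*
$$\liminf_{n\to\infty}\psi_n^{-1}\mathcal R_n^\infty(g)>0.$$

**Theorem 4.2.**

*(a) For every $\kappa\in(0,1]$ there is a regular $g\in\mathcal G_\kappa$ with $\mathcal R_n^\infty(g)=O(\psi_n)$.*

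*(b) If $\kappa<1/2$ and $\tau>2\kappa$, there is a regular $g\in\mathcal G_\kappa$ with*
$$\mathcal R_n^\infty(g)=O\big(((\log n)^\tau/n)^{1/\gamma}\big).$$

*(c) If $\kappa=1/2$, there is a regular $g\in\mathcal G_\kappa$ with $\liminf_n\psi_n^{-1}\mathcal R_n^\infty(g)=0$.*

Thus the conclusion of Theorem 4.1 holds on all of $\mathcal G_\kappa$ if and only if $\kappa>1/2$, and in that range its rate is sharp.

The reason for the threshold can be seen on the function $b^{-\kappa}\cos(u_1+\dots+u_b)$. It is $\kappa$-Hölder for the sup-norm, uniformly in $b$. It reacts to each of its $b$ variables with squared amplitude of order $b^{-2\kappa}$, for a total of $b^{1-2\kappa}$. For $\kappa<1/2$, long sums of this kind can serve as parity checks.

We leave two questions open. For $\kappa<1/2$, we do not determine the infimum of the possible powers $\tau$, which lies in $[0,2\kappa]$ by Theorems 3.1 and 4.2. We also do not know whether (c) can hold along the full sequence.

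## 5. Proof of the theorems

The constants $c,C$ may change from line to line and never depend on $n$. Since $g$ is bounded above and below, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mathbb P_S,\mathbb P_{S_0})\le C\sum_{k=1}^n\Big[(S(x_k)-S_0(x_k))^2+(g(x_k,S)-g(x_k,S_0))^2\Big]. \tag{3}$$

### 5.1. Proof of Theorem 3.1

Fix a smooth function $V$ supported in $[-1/2,1/2]$ with $0\le V\le V(0)=1$. For $0<h\le1$, points $z_1,\dots,z_m$ at mutual distance at least $h$, and $u\in[0,1]^m$, put
$$B_u(x)=c_0h^\beta\sum_{p=1}^m u_pV\Big(\frac{x-z_p}{h}\Big). \tag{4}$$
We have $\|B_u^{(l)}\|\le Cc_0h^{\beta-l}$ for $l=0,1,2$. Hence $B_u\in\Sigma$ for a small fixed $c_0$.

Let $\varepsilon=c_0h^\beta/8$, and suppose that $\mathcal R_n(g,z_p)<\varepsilon$ for all $p$. Let $U$ be uniform on $\{0,1\}^m$, and let $Y$ be the data under $S=B_U$. By (3) and by (2) at $S_0=0$, the mutual information satisfies
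$$I(U;Y)\le\max_u\mathrm{KL}(\mathbb P_{B_u},\mathbb P_0)\le Cn\varepsilon^{2\kappa}.$$

On the other hand, $B_U(z_p)=8\varepsilon U_p$. By Markov's inequality, each $U_p$ can be recovered with error probability at most $1/4$. Fano's inequality for one bit then gives $I(U_p;Y)\ge1/8$. The bits are independent, so
$$I(U;Y)\ge\sum_pI(U_p;Y)\ge m/8.$$
Thus $m\le Cn\varepsilon^{2\kappa}$, and a maximal $h$-separated subset provides the required cover.

In particular, for fixed $t>0$ and large $n$, the set $\{z:\mathcal R_n(g,z)<tn^{-1/\gamma}\}$ has outer measure at most $Ct^\gamma$. Taking $t$ small gives the first consequence. The set where this inequality holds for all large $n$ is an increasing union of sets of outer measure at most $Ct^\gamma$. Letting $t\to0$ gives the second. ∎

### 5.2. Proof of Theorem 3.2

All our examples come from the next lemma, which is proved in Appendix A. Put
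$$a_i=2^{-\kappa i}\quad(\kappa<1),\qquad a_i=i^{-2}2^{-i}\quad(\kappa=1).$$
Let $I\subset[0,1]$ be a closed interval of length $|I|>0$, and let $E\subset[0,1]$ be nonempty. Let $(r_j)$ be nondecreasing nonnegative integers with $2^{r_j}=o(j)$. Assume that $r_j\equiv0$ or that $E=[0,1]$.

Let $T_j$ be the number of dyadic intervals of length $2^{-\lceil j/\beta\rceil}$ that meet $E$, and set
$$q_j=r_{j+1}-r_j+1,\qquad b_j=2^{r_{j+1}},\qquad \lambda_j=\min_{r_j\le r\le r_{j+1}}\frac{n\,2^r a_{j+r}^2}{T_j}.$$

**Lemma 5.1.** *There are a functional $F(x,S)$, vanishing for $x\notin I$, and constants $j_0\ge3$ and $c,C>0$ with the following properties.*

*(i) If $F_l$ are finitely or countably many such functionals, on intervals $I_l$ with disjoint interiors, then $g^2=2+\sum_l|I_l|F_l$ defines a regular $g\in\mathcal G_\kappa$.*

*(ii) Suppose that $g^2=2+|I|F$ on $I$, that $J\ge j_0$, and that $\lambda_j\ge1$ for $j_0\le j\le J$. Put $p_j=\exp\{q_j(Cb_j\log(2b_j)-c\lambda_j)\}$. Then*
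$$\sup_{z\in E}\mathcal R_n(g,z)\le C\Big(2^{-J}+\sum_{j=j_0}^J2^{-j}p_j\Big)\quad\text{if }r_j\equiv0, \tag{5}$$
$$\mathcal R_n^\infty(g)\le C\Big(2^{-J}+\sum_{j=j_0}^Jp_j\Big)\quad\text{if }E=[0,1]. \tag{6}$$

For $\kappa=1$, Theorem 3.2 holds with constant $g$ by the classical bound for the local linear estimator (Tsybakov, 2009, Section 1.6).

For $\kappa<1$, take $I=E=[0,1]$ and $r_j\equiv0$. Then $\lambda_j\ge n2^{-\gamma j}/2$. Let $J$ be the largest integer with $2^{\gamma J}\le n/2$, so that $\lambda_j\ge2^{\gamma(J-j)}$. The right side of (5) is at most
$$C2^{-J}\Big(1+\sum_{l\ge0}2^le^{-c2^{\gamma l}}\Big)\le Cn^{-1/\gamma}.\qquad∎$$

### 5.3. Proof of Theorem 3.3

Clearly 2 implies 1.

Assume 1. The set in Theorem 3.1 is empty when $Cn\varepsilon^{2\kappa}<1$, so $\rho_g\le1/(2\kappa)$. For $0<s'<s\le1/(2\kappa)$, the set $\{\rho_g\ge s\}$ is contained in the union over $N$ of
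$$A_N=\{z:\mathcal R_n(g,z)<n^{-s'}\text{ for all }n\ge N\}.$$
For every large $n$, the set $A_N$ is covered by $Cn^{1-2\kappa s'}$ intervals of length $Cn^{-s'/\beta}$. Its upper box dimension is therefore at most $\beta(1/s'-2\kappa)$. Letting $s'\uparrow s$ proves 3.

Assume 3. For each pair of rationals $s\in(0,1/(2\kappa)]$ and $d>\beta(1/s-2\kappa)$, cover $\{\rho\ge s\}$ by countably many sets of upper box dimension less than $d$. List all the nonempty sets so obtained as $E_1,E_2,\dots$, with associated numbers $d_l$. Apply Lemma 5.1 to $E_l$ with $I_l=[2^{-l},2^{1-l}]$ and $r_j\equiv0$, and let $g$ be given by (i).

For fixed $l$ we have $T_j\le C2^{jd_l/\beta}$, hence
$$\lambda_j\ge c\,n\,j^{-4}\,2^{-(2\kappa+d_l/\beta)j}.$$
Let $0<t<(2\kappa+d_l/\beta)^{-1}$ and $J=\lfloor t\log_2n\rfloor$. For large $n$, all the $\lambda_j$ with $j\le J$ exceed a fixed positive power of $n$. By (5), the risk on $E_l$ is $O(n^{-t})$. Thus $\rho_g\ge(2\kappa+d_l/\beta)^{-1}$ on $E_l$.

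Letting $d\downarrow\beta(1/s-2\kappa)$ gives $\rho_g\ge s$ on $\{\rho\ge s\}$. Letting $s\uparrow\rho(z)$ gives 2. ∎

### 5.4. Proof of Theorem 4.1

We first make (2) uniform on a small copy of $\Sigma$. The set $\Sigma$ is convex and compact for $\|\cdot\|$. Let $\Sigma_N$ be the set of $S_0\in\Sigma$ for which (2) holds with constant $N$ for all $S\in\Sigma$. These sets are closed, because each $g(x,\cdot)$ is continuous, and they cover $\Sigma$. By Baire's theorem, some $\Sigma_N$ contains a relative neighbourhood of some $S_1\in\Sigma$. It then contains $(1-t)S_1+t\Sigma$ for a small $t>0$.

In (4), take $h=1/m$ and $z_p=(p-1/2)/m$. Put
$$S_u=(1-t)S_1+tB_u,\qquad\varepsilon=tc_0m^{-\beta}.$$
For every $k$ and all $u,v\in[0,1]^m$,
$$|g(x_k,S_u)-g(x_k,S_v)|\le N\varepsilon^\kappa\|u-v\|_\infty^\kappa.$$
Let $u^p$ denote $u$ with its $p$-th coordinate shifted by $1/2$ modulo $1$. Lemma A.1 gives
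$$\sum_p\int_{[0,1]^m}\big(g(x_k,S_{u^p})-g(x_k,S_u)\big)^2du\le C\varepsilon^{2\kappa}.$$
Also $\sum_p(S_{u^p}(x_k)-S_u(x_k))^2\le\varepsilon^2$, since at most one bump is nonzero at $x_k$. By (3), there is a $u$ such that
$$\bar K:=\frac1m\sum_{p=1}^m\mathrm{KL}(\mathbb P_{S_{u^p}},\mathbb P_{S_u})\le\frac{Cn\varepsilon^{2\kappa}}{m}\le Cn\,m^{-(2\kappa\beta+1)}.$$

Choose $m=\lceil(C'n/\log n)^{1/(2\kappa\beta+1)}\rceil$, with $C'$ so large that $\bar K\le\frac12\log m$ for large $n$. By Fano's inequality, any test between the $m$ functions $S_{u^p}$ has average error probability at least
$$1-\frac{\bar K+\log2}{\log m}\ge\frac14$$
for large $n$. These functions are at mutual distance at least $\varepsilon/2$. Hence $\mathcal R_n^\infty(g)\ge\varepsilon/16\ge c\psi_n$. ∎

### 5.5. Proof of Theorem 4.2

For $\kappa=1$, part (a) holds with constant $g$ (Tsybakov, 2009, Section 1.6). Let $\kappa<1$ and $I=E=[0,1]$. By (6), there is a constant $C_1\ge1$ such that the conditions
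$$\lambda_j\ge C_1b_j\log(2b_j)\quad\text{and}\quad q_j\lambda_j\ge C_1J\qquad(j_0\le j\le J) \tag{7}$$
imply $\lambda_j\ge1$ and $p_j\le4^{-J}$, and hence $\mathcal R_n^\infty(g)\le C2^{-J}$.

*Parts (a) and (b).* Take $r_j=\lfloor a\log_2j\rfloor$ and put $\sigma=a(1-2\kappa)$. For (a), let $a=0$. For (b), choose $a\in(0,1)$ with $1-\sigma\le\tau$. In both cases
$$\lambda_j\ge\tfrac14\,n\,2^{-\gamma j}j^\sigma,$$
and the right side is decreasing for $j\ge3$. Let $J$ be the largest integer with $n2^{-\gamma J}J^\sigma\ge4C_1J$. For large $n$ we have $b_j\log(2b_j)\le J$ for all $j\le J$, so (7) holds. Finally,
$$2^{-J}\le C\big((\log n)^{1-\sigma}/n\big)^{1/\gamma}.$$

*Part (c).* For $\kappa=1/2$ we have $\lambda_j\ge n2^{-\gamma j}/2$, whatever the $r_j$ are. Put $J_l=8^{l^3}$ for $l\ge1$. Starting from $r_1=0$, define $(r_j)$ by
$$q_j=l\ \text{ if }J_l-l<j\le J_l,\qquad q_j=1\ \text{ otherwise}.$$
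Since $\sum_{l'\le l}l'(l'-1)\le l^3$, we have $b_j\le\sqrt j$.

Take $J=J_l$ and $n=\lceil2C_12^{\gamma J}J/l\rceil$, so that $\lambda_j\ge C_12^{\gamma(J-j)}J/l$. The first condition in (7) holds for large $l$. The second holds for $j>J-l$ because $q_j=l$, and for $j\le J-l$ because $2^{\gamma l}\ge l$. Along these values of $n$,
$$\mathcal R_n^\infty(g)\le C2^{-J}\le C\,l^{-1/\gamma}\psi_n,$$
with $C$ independent of $l$. ∎

## A. Appendix

### A.1. Influences of Hölder functions

**Lemma A.1.** *Let $1/2<\kappa\le1$, and let $\phi:[0,1]^m\to\mathbb R$ satisfy $|\phi(u)-\phi(v)|\le\|u-v\|_\infty^\kappa$. With $u^p$ as in Section 5.4,*
$$D(\phi):=\Big(\sum_{p=1}^m\int_{[0,1]^m}(\phi(u^p)-\phi(u))^2du\Big)^{1/2}\le1+\frac{\sqrt3}{1-2^{1/2-\kappa}}.$$

*Proof.* If $f$ is $H$-Lipschitz for $\|\cdot\|_\infty$, then $\sum_p|\partial_pf|\le H$ almost everywhere. For almost every $u$, also $|f(u^p)-f(u)|\le\int_0^1|\partial_pf|\,du_p$. Therefore
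$$D(f)^2\le H\,(\max f-\min f). \tag{8}$$

For $l\ge0$ set
$$\phi_l(u)=\min_v\{\phi(v)+2^{l(1-\kappa)}\|u-v\|_\infty\}.$$
This function is $2^{l(1-\kappa)}$-Lipschitz. Since $s^\kappa-2^{l(1-\kappa)}s\le2^{-l\kappa}$ for all $s\ge0$, we have
$$\phi-2^{-l\kappa}\le\phi_l\le\phi_{l+1}\le\phi.$$
By (8), $D(\phi_0)\le1$ and $D(\phi_{l+1}-\phi_l)^2\le3\cdot2^{l(1-2\kappa)}$. The seminorm $D$ is continuous under uniform convergence, so summing over $l$ proves the claim. ∎

### A.2. Writing functionals into the variance

Fix an integer $L$ so large that $\omega:=\sum_{p\ge1}2^{-\kappa Lp/2}\le1/34000$. Let $i_0$ satisfy $\sum_{i\ge i_0}a_i\le1$.

For each *level* $i\ge i_0$, suppose we are given functionals $f_{i,1},\dots,f_{i,m_i}$, with $m_i$ nondecreasing in $i$. Each has the form $\cos\ell(S)$ or $\sin\ell(S)$, where $\ell$ is linear and $|\ell(S)|\le2^i\|S\|$.

Divide $I$ into $L$ equal parts, numbered modulo $L$. For level $i$, divide part number $i$ into $m_i$ *slots* $I_{i,s}$, each of length $h_i=|I|/(Lm_i)$. Put $D_i=\lceil a_i^{-3/2}\rceil$ and $N_i=D_i/h_i$, and define
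$$e_{i,s}(x)=\sin\big(2\pi N_i(x-\min I_{i,s})\big)\mathbf 1_{I_{i,s}}(x),$$
$$F(x,S)=\sum_{i\ge i_0}a_i\sum_sf_{i,s}(S)\,e_{i,s}(x),\qquad Z_{i,s}=\frac{2}{|I|\,a_i\,n\,h_i}\sum_{k=1}^ne_{i,s}(x_k)\,y_k^2. \tag{9}$$

**Lemma A.2.** *Functionals $F$ of the form (9) have property (i) of Lemma 5.1. Moreover, there is an $i_1$, depending only on $\kappa$, $M$ and $|I|$, with the following property. If $g^2=2+|I|F$ on $I$, $S\in\Sigma$, $i\ge\max(i_0,i_1)$ and $N_i\le n/4$, then*
$$|\mathbb E_SZ_{i,s}-f_{i,s}(S)|\le10^{-3}.$$

*Proof.* We have $|F|\le1$. Each $e_{i,s}$ vanishes at the ends of its slot, so $F$ is a uniformly convergent sum of Lipschitz functions of $(x,S)$. For $t=\|f\|$,
$$|F(x,S+f)-F(x,S)|\le\sum_ia_i\min(2,2^it)\le C_\kappa t^\kappa.$$
If $\kappa=1$, the termwise derivatives have summable norms, and the first-order remainder is at most
$$t\sum_ii^{-2}\min(2,2^it)=o(t).$$
These bounds do not depend on $x$, $S$ or $I$. Since $\sum_l|I_l|\le1$ and the square root is smooth on $[1,3]$, property (i) follows.

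For the second claim, put $\eta=|I|$. For $x_k\in I_{i,s}$, write
$$\mathbb E_Sy_k^2=\eta a_if_{i,s}(S)e_{i,s}(x_k)+G_-(x_k)+G_+(x_k).$$
Here $G_-$ consists of $S^2+2$ and the levels $i'<i$, while $G_+$ consists of the levels $i'>i$. Only levels $i'\equiv i\pmod L$ contribute.

The slot contains between $nh_i-1$ and $nh_i+1$ design points, and $nh_i\ge4D_i$. Since $N_i\le n/4$, sums over consecutive design points of a sinusoid of frequency $N_i$ or $2N_i$ are bounded by $n/(2N_i)$. Hence the first term contributes $f_{i,s}(S)$ to $\mathbb E_SZ_{i,s}$, with an error of at most $1/D_i$.

We have $|G_+|\le\eta a_i\omega$, so $G_+$ contributes at most $4\omega$ in absolute value.

For $i'<i$, monotonicity of $m_i$ gives
$$\frac{a_{i'}N_{i'}}{a_iN_i}\le2\Big(\frac{a_i}{a_{i'}}\Big)^{1/2}\le2\cdot2^{-\kappa(i-i')/2}.$$
Thus $|G_-|\le M^2+3$ and $\operatorname{Lip}(G_-)\le2M^2+4\pi\eta\omega a_iN_i$. By summation by parts, the contribution of $G_-$ is at most
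$$\frac1{\eta a_i}\Big(\frac{M^2+3}{D_i}+\frac{\operatorname{Lip}(G_-)}{N_i}\Big)\le\frac{3M^2+3}{\eta}\,a_i^{1/2}+4\pi\omega.$$
The total error is at most $17\omega+(3M^2+4)a_i^{1/2}/\eta$, which is at most $10^{-3}$ for large $i$. ∎

### A.3. Proof of Lemma 5.1

**The functional.** Choose $j_0\ge\max(3,i_1)$ so that $\sum_{i\ge j_0}a_i\le1$ and, for all $j\ge j_0$,
$$r_{j+1}\le\lceil j/\beta\rceil,\qquad 16L\,4^{b_j}a_j^{1/2}\le|I|. \tag{10}$$
This is possible because $b_j=o(j)$. Put
$$\varepsilon_j=A2^{-j},\qquad A=\max(2,\,8K,\,2^{j_0+1}M).$$

The *cells of stage $j$* are the $T_j$ dyadic intervals of length $2^{-\lceil j/\beta\rceil}$ that meet $E$. They are taken half-open, except for the last interval of $[0,1]$. On the closure of a cell, any $S\in\Sigma$ differs from its affine interpolant by at most $K2^{-j}\le\varepsilon_j/8$.

Stage $j\ge j_0$ uses the $q_j$ levels $i=j+r$ with $r_j\le r\le r_{j+1}$. Each level $i\ge i_0:=j_0+r_{j_0}$ belongs to exactly one stage. At level $i=j+r$, put $b=2^r$ and partition the cells of stage $j$ into $\nu_i=T_j/b$ *blocks* of $b$ cells.

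For a block $B$, let $S_B\in\mathbb R^{2b}$ list the values of $S$ at both endpoints of each of its cells. The functionals of level $i$ are
$$\cos\big(\langle\theta,S_B\rangle/\varepsilon_j\big),\qquad \sin\big(\langle\theta,S_B\rangle/\varepsilon_j\big),$$
for all blocks $B$ and all $\theta\in\{-1,1\}^{2b}$. The linear forms here have norm at most $2b/\varepsilon_j\le2^i$. The number of functionals is $m_i=2\cdot4^bT_j/b$, which is nondecreasing in $i$.

Define $F$ by (9). Lemma A.2 gives (i). If $\lambda_j\ge1$, then $\nu_i\le na_i^2$ at each level of stage $j$, so by (10)
$$N_i/n\le4L\,4^ba_i^{1/2}/|I|\le1/4.$$
Hence the bias bound of Lemma A.2 applies at all stages $j\le J$.

**The estimator.** Let $Z^c_\theta$ and $Z^s_\theta$ be the statistics (9) for the cosine and sine attached to a block $B$ at a level of stage $j$. For $v\in\mathbb R^{2b}$ put
$$W(v)=4^{-b}\sum_\theta\Big[Z_\theta^c\cos\frac{\langle\theta,v\rangle}{\varepsilon_j}+Z_\theta^s\sin\frac{\langle\theta,v\rangle}{\varepsilon_j}\Big].$$
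Averaging over $\theta$ and using Lemma A.2 gives
$$|\mathbb E_SW(v)-\Pi(v)|\le2\cdot10^{-3},\qquad \Pi(v):=\prod_{p=1}^{2b}\cos\frac{(S_B-v)_p}{\varepsilon_j}. \tag{11}$$

We construct $\hat S_j$ recursively, affine on each cell of stage $j$, starting from $\hat S_{j_0-1}=0$. For a block $B$, let $v^0$ list the values of $\hat S_{j-1}$ at the endpoints of its cells. Each value is computed from the affine piece that covers the cell concerned. Maximize $W$ over the points $v$ of the lattice
$$\Gamma=\frac{\varepsilon_j}{32b}\,\mathbb Z^{2b}$$
that satisfy $\|v-v^0\|_\infty\le\varepsilon_j$.

Each cell belongs to one block at each of the $q_j$ levels, so each of its endpoints receives $q_j$ estimates. Take their median at each endpoint and interpolate. Whatever the data,
$$|\hat S_j-\hat S_{j-1}|\le\varepsilon_j\quad\text{on each cell of stage }j. \tag{12}$$

**One step.** Call a block *noisy* if $|W(v)-\mathbb E_SW(v)|>10^{-3}$ for some $v\in\Gamma$ with $\|v-S_B\|_\infty\le3\varepsilon_j/2$. Call a cell *bad* if at least half of the $q_j$ blocks containing it are noisy.

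Suppose that $B$ is not noisy and that $\|v^0-S_B\|_\infty\le\varepsilon_{j-1}/4=\varepsilon_j/2$. Then every candidate lies within $3\varepsilon_j/2$ of $S_B$. The lattice point nearest to $S_B$ is a candidate, and it has $\Pi\ge1-1/4096$. By (11), the maximizer $\hat v$ satisfies
$$\Pi(\hat v)\ge1-\tfrac1{4096}-6\cdot10^{-3}>\cos\tfrac18.$$
All the arguments of the cosines lie in $[-3/2,3/2]$, so $\|\hat v-S_B\|_\infty\le\varepsilon_j/8$.

Consider now a cell that is not bad, and suppose that the bound on $v^0$ holds for all blocks containing it. Both medians then have error at most $\varepsilon_j/8$. Adding the interpolation error gives $|\hat S_j-S|\le\varepsilon_j/4$ on the closure of the cell. The induction starts because $M\le\varepsilon_{j_0-1}/4$.

**The probability of a bad cell.** For a fixed $v$ and a block at level $i$,
$$W(v)-\mathbb E_SW(v)=\sum_kw^{(i)}_k\,(y_k^2-\mathbb E_Sy_k^2)$$
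with deterministic weights. By (9), $w^{(i)}$ has at most $2n/\nu_i$ nonzero entries, and
$$\|w^{(i)}\|_\infty\le\frac{C\nu_i}{na_i}\le\frac{Ca_i}{\lambda_j}.$$
Within a stage, $\nu_i$ is proportional to $2^{-i}$. For two levels of stage $j$ it follows that
$$\sum_k|w_k^{(i)}w_k^{(i')}|\le\frac{C\min(\nu_i,\nu_{i'})}{na_ia_{i'}}\le\frac{C}{\lambda_j}\,2^{-|i-i'|/2}.$$
Thus any signed sum $w$ of such vectors, with at most one from each level of the stage, satisfies
$$\|w\|_2^2\le Cq_j/\lambda_j,\qquad\|w\|_\infty\le C/\lambda_j.$$

The variables $y_k^2-\mathbb E_Sy_k^2$ with $x_k\in I$ are independent and centred, with uniformly bounded sub-exponential norms. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives, for $t>0$,
$$\mathbb P_S\Big(\sum_kw_k(y_k^2-\mathbb E_Sy_k^2)>t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\|w\|_2^2},\frac t{\|w\|_\infty}\Big)\Big\}.$$

If a given cell is bad, one such signed sum exceeds $t=10^{-3}q_j/2$. For each fixed sum, this has probability at most $2e^{-cq_j\lambda_j}$. At each level we either omit the level or choose a sign and one of at most $(97b_j)^{2b_j}$ lattice points. A union bound shows that the cell is bad with probability at most $p_j$, for suitable constants $c$ and $C$ independent of $j$ and $n$.

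**Conclusion.** Suppose that $r_j\equiv0$ and $z\in E$. Blocks are then single cells, so the induction involves only the cells containing $z$. If none of them is bad, the error of $\hat S_J(z)$ is at most $\varepsilon_J/4$. If the first bad one occurs at stage $j$, then by (12) the error is at most
$$\varepsilon_{j-1}/4+\sum_{j'\ge j}\varepsilon_{j'}\le3\varepsilon_j.$$
This proves (5).

If $E=[0,1]$, apply the same argument to the first stage that contains any bad cell. Stage $j$ contains one with probability at most $T_jp_j\le2^jp_j$, which proves (6). ∎

## References

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 429–448.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* 211. arXiv:1309.3315.

Brua, J.-Y. (2007). Asymptotically efficient estimators for nonparametric heteroscedastic regression models. arXiv:0711.4725.

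Chen, B. and Wornell, G. W. (1998). Analog error-correcting codes based on chaotic dynamical systems. *IEEE Trans. Commun.* 46, 881–890.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Galtchouk, L. and Pergamenshchikov, S. (2010). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. arXiv:1002.1537.

Goldfeld, S. M. and Quandt, R. E. (1972). *Nonlinear Methods in Econometrics*. North-Holland.

Kitaev, A. Yu. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 737–743.

Shannon, C. E. (1949). Communication in the presence of noise. *Proc. IRE* 37, 10–21.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

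Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, B. and Yang, Y. (2023). Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
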